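\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A short proof of the vector variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector variational principle of Bednarczuk and Zagrodny is proved directly from the definitions, without scalarization and without quoting an ordering principle.
\end{abstract}

\section{Introduction}

Let $f$ map a complete metric space $(X,d)$ into a locally convex space $Y$ ordered by a closed convex cone $K$, and let $D\subset K$ be a bounded convex set with $0\notin\cl(D+K)$. Bednarczuk and Zagrodny \cite[Theorem 4.1]{BZ} proved, under hypotheses recalled below, that each $x\in X$ can be improved to a point $\bar x$ satisfying
\begin{equation}\label{intro}
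\begin{aligned}
f(x)&\in f(\bar x)+d(x,\bar x)D+K,\\
f(\bar x)&\notin f(z)+d(z,\bar x)D+K\quad\text{for all } z\neq\bar x.
\end{aligned}
\end{equation}
For $Y=\mathbb R$, $K=[0,\infty)$ and $D=\{\varepsilon\}$, these are the two inequalities of Ekeland's variational principle \cite{E}.

The proof in \cite{BZ} rests on a separating linear functional and on the existence of maximal elements in countably orderable sets \cite{GZ}. The result has since been extended to set-valued mappings, see e.g.\ \cite{HZ,LN,Q1,Q2,TZ}. Tammer and Z\u alinescu \cite{TZ} use minimal point theorems in product spaces. Qiu \cite{Q1,Q2} combines a principle of Brezis--Browder type \cite{BB} with a linear or nonlinear scalarization. Hamel and Z\u alinescu \cite{HZ} use an abstract minimal element theorem for preordered sets over a metric space. Each of these routes develops a general principle for ordered sets and then verifies its hypotheses.

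Here we obtain \eqref{intro} from a single fact: a sequence of successive improvements converges, and its limit improves its first term. We apply this fact twice, to a sequence of long steps and to an eventually constant sequence, and get the two lines of \eqref{intro}. The argument assigns no real number to the values of $f$, and uses neither the local convexity of $Y$ nor the closedness of $D$.

Section 2 fixes the terminology. Section 3 gives the theorem, its proof and an example. Approximate solutions are treated in Section 4. Section 5 credits the ingredients of the proof and compares it with the earlier ones.

\section{Preliminaries}

Let $Y$ be a real topological vector space and $K\subset Y$ a closed convex cone. We write $a\le b$ when $b-a\in K$. A set $B\subset Y$ is \emph{bounded} if each neighborhood of $0$ contains $\alpha B$ for all sufficiently small $\alpha\ge0$. It is \emph{semi-complete} if each Cauchy sequence in $B$ converges to a point of $B$; in that case $\alpha B$ is semi-complete for every $\alpha\ge 0$. A nonempty convex set $D$ satisfies
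\begin{equation}\label{convex}
\alpha D+\beta D=(\alpha+\beta)D\qquad(\alpha,\beta\ge0).
\end{equation}

As in \cite{BZ}, a mapping $f:X\to Y$ is \emph{monotonically semicontinuous} (msc) if the conditions $u_n\to u$ and $f(u_{n+1})\le f(u_n)$ for all $n$ imply $f(u)\le f(u_n)$ for all $n$. It is \emph{$K$-bounded} if $f(X)\subset M+K$ for some bounded set $M\subset Y$.

\section{Vector variational principle}

Theorem 4.1 of \cite{BZ} is the case of the next theorem in which $Y$ is locally convex and $D$ is closed.

\begin{theorem}\label{main}
Suppose that $(X,d)$ is a complete metric space, $K$ is a closed convex cone in a real topological vector space $Y$, and $D\subset K$ is nonempty, convex, bounded and semi-complete, with $0\notin\cl(D+K)$. If $f:X\to Y$ is msc and $K$-bounded, then for each $x\in X$ there is $\bar x\in X$ with
\begin{enumerate}
\item[(i)] $(f(x)-K)\cap(f(\bar x)+d(x,\bar x)D)\neq\emptyset$,
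\item[(ii)] $(f(\bar x)-K)\cap(f(z)+d(z,\bar x)D)=\emptyset$ for all $z\neq\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $u\succeq v$ if $f(v)+d(u,v)h\le f(u)$ for some $h\in D$. This relation is reflexive. Condition (i) says that $x\succeq\bar x$, and (ii) says that $\bar x\succeq z$ only for $z=\bar x$. We claim that
\begin{equation}\label{claim}
u_0\succeq u_1\succeq u_2\succeq\cdots
\quad\Longrightarrow\quad
(u_n)\text{ converges and } u_0\succeq\lim u_n .
\end{equation}

Choose $h_i\in D$ with $f(u_{i+1})+d(u_i,u_{i+1})h_i\le f(u_i)$, and put
\[
t_n=\sum_{i<n}d(u_i,u_{i+1}),\qquad s_n=\sum_{i<n}d(u_i,u_{i+1})h_i .
\]
Then $s_n\in t_nD$ by \eqref{convex}, and adding the inequalities gives
\begin{equation}\label{sum}
f(u_n)+s_n\le f(u_0).
\end{equation}
By $K$-boundedness there is a bounded sequence $(b_n)$ with $b_n\le f(u_n)$, so $f(u_0)-b_n\in t_nD+K$. If $t_n\to\infty$, the points $(f(u_0)-b_n)/t_n$ of $D+K$ would tend to $0$, which is excluded. Hence $t_n\uparrow t<\infty$. Therefore $(u_n)$ is Cauchy, and its limit $u$ satisfies $d(u_0,u)\le t$.

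The sequence $(s_n)$ is Cauchy too, because $s_m-s_n\in(t_m-t_n)D$ for $m\ge n$ and $D$ is bounded. By \eqref{convex}, the Cauchy sequence $s_n+(t-t_n)h_0$ lies in the semi-complete set $tD$. Thus $s_n\to th$ for some $h\in D$. Since $D\subset K$, the values $f(u_n)$ decrease, so msc and \eqref{sum} give $f(u)+s_n\le f(u_0)$. As $h\in K$ and $K$ is closed,
\[
f(u)+d(u_0,u)h\le f(u)+th\le f(u_0).
\]
This proves \eqref{claim}.

Now put $\rho=\min\{d,1\}$ and $x_0=x$. Given $x_n$, the numbers $\rho(x_n,z)$ with $x_n\succeq z$ form a nonempty subset of $[0,1]$, and one of them is at least half their supremum. So we can choose $x_{n+1}$ with $x_n\succeq x_{n+1}$ and
\begin{equation}\label{long}
\rho(x_n,z)\le2\rho(x_n,x_{n+1})\quad\text{whenever } x_n\succeq z .
\end{equation}
By \eqref{claim} applied to $x_n,x_{n+1},\dots$, the limit $\bar x$ of this sequence exists and $x_n\succeq\bar x$ for every $n$. The case $n=0$ is (i).

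If $\bar x\succeq z$, then \eqref{claim} applied to $x_n,\bar x,z,z,\dots$ gives $x_n\succeq z$ for every $n$. Letting $n\to\infty$ in \eqref{long}, we get $\rho(\bar x,z)=0$. This is (ii).
\end{proof}

The proof takes one limit inside $D$, namely the vector $h$. That step cannot be omitted: without semi-completeness the theorem fails, even if $X$ is compact, $Y$ is normed and $D$ is closed.

\medskip
\noindent\emph{Example.}
Let $e_0,e_1,\dots$ be the unit vectors of $\ell^1$, and put $y_n=e_0+\sum_{i>n}2^{-i}e_i$ for $n\ge0$. Let $Y$ be the linear span of $y_0,e_1,e_2,\dots$ with the $\ell^1$ norm, let $K$ be the cone of its nonnegative elements, and let
\[
D=\{h\in K: h(0)=0,\ \|h\|=1\}.
\]
The set $D$ is closed in $Y$, convex and bounded, and every point of $D+K$ has norm at least $1$. Elements of $D$ have finite support, since their coefficient of $y_0$ is zero.

On $X=\{0\}\cup\{2^{-n}:n\ge0\}\subset\mathbb R$ define $f(0)=0$ and $f(2^{-n})=y_n$. As $f(X)\subset K$, the mapping $f$ is $K$-bounded and is msc at $0$. It is msc at the other points because they are isolated. The identity $y_n=y_{n+1}+2^{-n-1}e_{n+1}$ shows that (ii) fails at each $2^{-n}$, which leaves only $\bar x=0$. For $x=1$, condition (i) then requires some $h\in D$ with $h\le y_0$. But such an $h$, having finite support, would satisfy $\|h\|<\sum_{i\ge1}2^{-i}=1$.

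\section{Approximate solutions}

For $\varepsilon>0$, call $x\in X$ an \emph{$\varepsilon$-approximate solution with respect to $D$} if $f(x)\notin f(X)+\varepsilon D+K$, see \cite{BZ,N}. The localized principle \cite[Theorem 5.1]{BZ} follows from Theorem \ref{main} by the same deduction as in that paper.

\begin{theorem}\label{approx}
Under the hypotheses of Theorem \ref{main}, let $x\in X$ and $\varepsilon,\lambda>0$. Then some $\bar x\in X$ satisfies (i) and (ii) with $\varepsilon D$ in place of $D$. If $x$ is an $\varepsilon\lambda$-approximate solution with respect to $D$, then $d(x,\bar x)<\lambda$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} to the metric $\varepsilon d$. By (i), $f(\bar x)+\varepsilon d(x,\bar x)h\le f(x)$ for some $h\in D$. If $d(x,\bar x)\ge\lambda$, this gives $f(\bar x)+\varepsilon\lambda h\le f(x)$, so $x$ is not an $\varepsilon\lambda$-approximate solution.
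\end{proof}

\section{Comments}

The individual devices in Section 3 have precedents. The relation $\succeq$ and the series $\sum d(u_i,u_{i+1})h_i$ come from \cite{BZ}. Convergence of such series was later isolated as a hypothesis on $D$, see \cite{TZ} and \cite[Section 7]{Q2}. The division by $t_n$ is the scaling argument of \cite[Proposition 3.8]{Q2}. The choice of a nearly farthest successor is in the tradition of the metric ordering principles of \cite{DHM,T}. Rules like \eqref{long} appear in the second proof of \cite[Theorem 3.7]{HZ} and in \cite[Lemma 2.4]{IKZ}. Spaces that are not locally convex are already allowed in \cite{HZ,Q2}, so what is offered here is the proof, not the extra generality.

Compared with \cite{BZ}, the proof dispenses with the separation theorem, well-ordered sets, the theorem on maximal elements and the normalized tails of the series. Compared with \cite{Q1,Q2}, it needs no scalarizing functional, and hence no calculus for that functional and no pre-order principle.

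The closest route is through \cite[Theorem 3.7]{HZ}, whose second proof also avoids scalarization. To apply that theorem one must show that the relation is transitive, that decreasing sequences are Cauchy, and that they have lower bounds. Statement \eqref{claim} is a variant of condition (A$'$0) of \cite{HZ}, but it is established for a relation known only to be reflexive, and transitivity is its special case for eventually constant sequences. All three verifications thus reduce to the one inequality \eqref{sum} and a passage to the limit in it. In that passage, adding $(t-t_n)h_0$ places the partial sums in the fixed set $tD$. No result on convex series has to be quoted, and sequences that stop moving need no separate treatment.

\end{document}
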